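# Rereading in Fallback Automata and the Price of Doing Without It

Claude

*Autonomous unpublished manuscript*

## Abstract

Fallback automata were introduced to model the parsing of center-embedded sentences in the brain. They accept exactly the context-free languages, whether or not they compute while rereading their input. We determine what this equivalence costs. Over a nine-letter alphabet we construct fallback automata with $n+7$ states for which three lower bounds hold. Every equivalent context-free grammar has $2^{\Omega(n^2)}$ nonterminals. Every equivalent fallback automaton has $2^{\Omega(n^2)}$ states or takes quadratic time on infinitely many inputs, even if it may abandon a rereading free of charge. Every equivalent fallback automaton that rereads deterministically has at least $2^{n-O(\sqrt n)}$ states. The first two bounds are optimal up to the constant in the exponent, and the third up to the $O(\sqrt n)$ term.

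## 1 Introduction

What does a parser gain by reading the same words again? Mitropolsky et al. (2022) proposed that the brain resumes a sentence interrupted by an embedded clause by going back over its beginning. They abstracted this mechanism as the *fallback automaton* (FBA), a finite automaton that marks input symbols, returns to its latest mark, and rereads from there. They proved that FBAs accept exactly the context-free languages, and that so do *weak* FBAs, which skip what they have already seen. As far as the class of languages is concerned, rereading gains nothing.

Their simulation of an FBA by a pushdown automaton is expensive, however. It first makes rereading deterministic by a subset construction, and then replaces rereading by a stack of state vectors. Each step is exponential, so an $N$-state FBA ends up with more than $2^{N2^N}$ stack symbols. How much of this cost is necessary?

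We show that each of the two steps is essentially optimal, while their composition is not. Making rereading deterministic can require $2^{N-O(\sqrt N)}$ states. Removing deterministic rereading can require $N^{N-O(1)}$ stack symbols, if the number of states is to stay polynomial. Yet the worst-case cost of the whole conversion is $2^{\Theta(N^2)}$. These lower bounds hold over fixed alphabets. If the alphabet may grow, we find the leading term of the exponent: the smallest equivalent grammar has $2^{N^2\pm O(N)}$ nonterminals in the worst case.

One might still hope for a compromise. An FBA may take quadratic time, whereas a weak FBA takes linear time if skipping is free. Could a modest increase in size at least reduce the amount of rereading? Our main result is that, in general, it cannot. For our languages, *any* subquadratic running time requires $2^{\Omega(N^2)}$ states, and $2^{O(N^2)}$ states already suffice for linear time. Up to a polynomial, the first asymptotic saving in time costs as much as giving up rereading altogether.

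## 2 Background

### 2.1 Fallback Automata

An FBA has a finite state set $K$, with sets of initial and accepting states. Each tape symbol is *fresh*, *seen*, or *marked* with a state. Initially all symbols are fresh and the head is on the first. The next state and the action are chosen nondeterministically, depending on the current state, the scanned letter, and its type (including the state in a mark).

- On a fresh symbol there are three kinds of step. A *plain step* makes it seen and moves right. A *marking step* marks it with the current state and moves right. A *fallback* makes it seen and jumps to the nearest marked symbol on the left, which must exist.
- A marked symbol becomes seen when scanned. The automaton either falls back again or moves right.
- On a seen symbol the automaton moves right.

A run accepts if it leaves the right end of the tape in an accepting state. After moving right from a marked symbol, the automaton traverses seen symbols until it reaches a fresh one or the end of the tape. We call this traversal a *pass*.

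For a word $y$, let $\varphi(y)\subseteq K\times K$ contain $(p,q)$ if the automaton can go from $p$ to $q$ across $y$ when all of $y$ is seen. Composing relations from left to right, $\varphi(yy')=\varphi(y)\varphi(y')$. The image of $\varphi$ is the *rereading monoid*. The automaton *rereads deterministically* if every $\varphi(y)$ is a partial function. It may still be nondeterministic on fresh and marked symbols.

A state $q$ is *idle* if its transitions on seen symbols are exactly the loops $q\to q$, one for each letter. Entering such a state abandons the pass. A *weak-FBA* has only idle states and never falls back from a marked symbol. The *time* of a run is its number of steps, not counting steps on seen symbols in idle states. On inputs of length $\ell$, every FBA takes time $O(\ell^2)$, and a weak-FBA takes time at most $2\ell$.

### 2.2 Related Machines

With its jumps replaced by leftward sweeps, an FBA is a 2-limited automaton (Hibbard, 1967): it rewrites each cell only during the first two visits. Pighizzini and Pisoni (2015) proved exponential upper and lower bounds for converting 2-limited automata to pushdown automata. A singly exponential upper bound for FBAs therefore follows from their work. Our version uses the standard transition-table method of Shepherdson (1959), and is included for its explicit form. The new results are the lower bounds. The witness of Pighizzini and Pisoni, as presented by Pighizzini (2015), gives $2^{\Omega(N)}$ for $N$ states. We obtain $2^{\Omega(N^2)}$.

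Guillon and Prigioniero (2019) showed that 1-limited automata, which may also take quadratic time, can be made to run in linear time with only a polynomial increase in size. Theorem 2 shows that the analogous statement fails for FBAs, with time measured as above.

Lemma 4 below adapts the minimal-rank and linear-algebra arguments developed for sweeping and few-reversal automata by Sipser (1980), Leung (2001) and Kapoutsis (2013). An exponential bound for unrestricted two-way deterministic automata has recently been announced (OpenAI, 2026). These results concern simulators that are deterministic throughout and have no marks. In Theorem 3 the simulator keeps both its stack of marks and its nondeterminism outside passes.

## 3 A Center-Embedded Language

Fix $n\ge2$. Let $G$ be a finite alphabet of *generators*. Each $g\in G$ denotes a relation $\mu(g)$ on $\mathbb Z_n$ that is *total*, meaning that every point has a successor. We require a generator $c$ denoting the shift $i\mapsto i+1$. Five further letters $a,b,o,?,\#$ denote the identity $I$. Extend $\mu$ to words by composition, and let $M_G=\mu(G^*)$.

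Let $D=\{a,b,o,c,?\}$. Let $\pi$ be the morphism on $D^*$ that replaces $c$ and $?$ by $o$ and fixes the other letters. We write $y^R$ for the reversal of $y$.

**Definition:** $L_G$ consists of the words $\#u\#x\#v$, with $u,v\in D^*$ and $x\in G^*$, such that

1. $\pi(v)=\pi(u)^R$, and
2. whenever $u=u_0\,?\,u_1$ and $v=v_1\,?\,v_0$ with $|u_1|=|v_1|$, we have $(0,0)\in\mu(u_1xv_1)$.

We call $x$ the *core*. Letters of $u$ and $v$ at equal distances from the core *face* each other. Two facing question marks impose a condition on the text they enclose.

An FBA $A_G$ with $n+7$ states accepts $L_G$. Its states are the points of $\mathbb Z_n$, on which seen letters act by $\mu$, and seven idle states: *start*, *left*, *core*, $e_a$, $e_b$, $e_o$ and *accept*.

Using the first three of these, it marks $\#u$, reads $\#x$ without marking, and falls back on the third $\#$. All fallbacks enter the state *core*. The marked letter then determines how the pass starts and which fresh letter may follow it:

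| Marked letter | Pass starts in | Next fresh letter may be |
|---|---|---|
| $a$ | $e_a$ | $a$ |
| $b$ | $e_b$ | $b$ |
| $o$ or $c$ | $e_o$ | $o$, $c$ or $?$ |
| $?$ | $0$ | $o$ or $c$; also $?$ if the pass ends in $0$ |
| $\#$ | *accept* | none |

On an allowed letter it falls back again. Only *accept* is accepting. Each letter of $v$ is thus compared with the letter it faces, after a pass over exactly the text between them. Totality ensures that every pass can be completed. So $A_G$ accepts $L_G$, and its rereading monoid is isomorphic to $M_G$.

We use three choices of $G$.

- **Functions.** Take $c$, the transposition of $0$ and $1$, and the map that sends $0$ to $1$ and fixes the rest. These are the standard generators of all $n^n$ functions on $\mathbb Z_n$. The language $L_{\rm fun}$ has eight letters, and its automaton is deterministic.
- **Forks.** Add the generator $I\cup\{(0,1)\}$, giving a nine-letter language $L_{\rm fork}$. Conjugation by permutations yields every *fork* $I\cup\{(i,j)\}$. If $E\subseteq\{(i,j):0\le i<j<n\}$, the product of the forks of $E$ in order of decreasing $i$ is $I\cup E$. Hence $|M_G|\ge2^{n(n-1)/2}$.
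- **All total relations.** Take one generator for each, giving $L_{\rm all}$. Here $|M_G|=(2^n-1)^n\ge2^{n^2-1}$.

## 4 Size

**Theorem 1:** (i) Let an FBA have $N$ states and rereading monoid $M$, and put $H=N(N+1)|M|$. It has an equivalent context-free grammar with at most $H+1$ nonterminals, and an equivalent weak-FBA with at most $H^2+1$ states.

(ii) Every context-free grammar for $L_G$, with rules of any length, has at least $|M_G|/n^2$ nonterminals.

**Proof outline:** For (i), a nonterminal records the states in which a factor is entered and left, and its image under $\varphi$. For (ii), we surround a core $x$ with question marks that test every pair of $\mu(x)$. Exchanging subtrees shows that the nonterminal just above the core determines $\mu(x)$ up to shifts. All full proofs are in the Appendix.

Always $|M|\le2^{N^2}$, and with deterministic rereading $|M|\le(N+1)^N$. The worst-case number of nonterminals needed for an $N$-state FBA is therefore:

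| Rereading | Alphabet | Nonterminals |
|---|---|---|
| deterministic | eight or more letters | $N^{N\pm O(1)}$ |
| unrestricted | nine letters | $2^{\Theta(N^2)}$ |
| unrestricted | unrestricted | $2^{N^2\pm O(N)}$ |

By the usual triple construction, a pushdown automaton with $q$ states and $\gamma$ stack symbols has a grammar with $O(q^2\gamma)$ nonterminals. One that accepts $L_{\rm fun}$ with polynomially many states thus needs $n^{n-O(1)}$ stack symbols. This matches the state-vector construction of Mitropolsky et al. up to a polynomial factor.

The automaton $A_G$ never uses the state in a mark. With one extra state for moving left, it becomes a 2-limited automaton with $O(|G|)$ tape symbols. The lower bounds therefore hold for 2-limited automata as well, with fixed tape alphabets in the first two cases.

## 5 Time and Determinism

We now let the competing device be another FBA, with its own ability to reread.

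**Theorem 2:** Let $B$ be an $N$-state FBA accepting $L_G$, where $800N^6<|M_G|$. There are a constant $\varepsilon>0$, depending on $B$, and infinitely many words $w\in L_G$ on which every accepting run of $B$ takes time at least $\varepsilon|w|^2$.

Subquadratic time thus requires $\Omega(2^{n(n-1)/12})$ states for $L_{\rm fork}$. By Theorem 1, $2^{O(n^2)}$ states suffice for linear time.

**Theorem 3:** Every FBA that accepts $L_{\rm fork}$ and rereads deterministically has at least $2^{n-2d-2}-1$ states, where $d=\lceil\sqrt{6n+10}\,\rceil$.

For comparison, $N2^N$ states always suffice to make the rereading of an $N$-state FBA deterministic. One applies the subset construction of Mitropolsky et al. during each pass, guessing its last state at the start and checking the guess at the end.

**Proof outline:** Both theorems follow from one statement, Lemma 3. Given more than $800N^6$ cores with distinct relations, $B$ must, on some inputs, make linearly many passes that distinguish the actual core from another of them.

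To prove this, we surround each core with many identical layers of tests. Whether a test is active depends only on whether two question marks face each other, and we arrange that no pass can detect this. We also insert a word chosen at random, which forces the run to treat the two sides of a layer nearly in step.

If few passes distinguish the cores, then some stretch of layers starts no such pass. This stretch has one of only polynomially many interfaces with the rest of the run. It can therefore be inserted into a run with a different core, which makes $B$ accept a false test.

A distinguishing pass cannot be abandoned before it reaches the core, and this gives Theorem 2. For Theorem 3, we construct $2^{d^2}$ cores that a small deterministic rereader cannot distinguish at all.

## 6 Discussion

The equality of weak and unrestricted FBAs conceals a large difference between them. For $L_{\rm fork}$, rereading allows a control state of $\log_2(n+7)$ bits. Any FBA that runs in subquadratic time needs $\Omega(n^2)$ bits. These are worst-case statements about artificial languages with unbounded embedding, and the constant $\varepsilon$ in Theorem 2 may be very small. They make no claim about the sentences people actually use.

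Two quantitative questions remain. The number of states needed to accept $L_G$ in subquadratic time lies between $|M_G|^{1/6}$ and $|M_G|^2$, up to factors polynomial in $n$. What is the right power? And over a fixed alphabet of at least nine letters, the coefficient of $N^2$ in the exponent of the grammar bound lies between $1/2$ and $1$. Where it lies depends on how many relations a bounded number of generators can produce.

## 7 Appendix

### Runs as trees

Fix an FBA. We use labels $[p,\theta]$, where $p\in K$ and $\theta\in K\cup\{\dashv\}$, and the following rules, in which $\sigma$ is a letter.

1. $[p,\theta]\to\sigma\,[p',\theta]$ for a plain step from $p$ to $p'$ on $\sigma$. If $\theta={\dashv}$, a marking step is also allowed.
2. $[p,r]\to\sigma$ for a fallback from $p$ to $r$ on fresh $\sigma$.
3. $[p,\dashv]\to\epsilon$ for accepting $p$.
4. $[p,r']\to\sigma\,[p',r]$ for a marking step from $p$ to $p'$ on $\sigma$, together with a fallback from $r$ to $r'$ on $\sigma$ marked $p$.
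5. $[p,\theta]\to\sigma\,[p',r]\,[q,\theta]$ for a marking step from $p$ to $p'$ on $\sigma$, together with a right move from $r$ to $r'$ on $\sigma$ marked $p$.

A derivation tree is *valid* if each use of rule 5 satisfies its *pass condition*: $(r',q)\in\varphi(y)$, where $y$ is the yield of the child $[p',r]$. Throughout, "node" and "child" refer to nonterminal nodes.

**Lemma 1:** A word is accepted if and only if it is the yield of a valid tree with root $[p,\dashv]$ for an initial state $p$. Every accepting run gives such a tree, in which the uses of rule 5 correspond to its passes.

**Proof:** Start the automaton in state $p$ at the beginning of a fresh factor $y$. We claim the following.

- $[p,r]$ validly derives $y$ exactly when the automaton can first leave $y$ by falling back out of it into state $r$, with all of $y$ seen. Here we suppose that a mark lies to the left.
- $[p,\dashv]$ validly derives $y$ exactly when, with $y$ at the end of the tape, the automaton can accept without falling back out of $y$.

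Both directions follow by induction on $|y|$. Rule 3 covers the empty word. A first step that is plain or a fallback corresponds to rule 1 or 2. A first step that places a mark never visited again is possible only for $\theta={\dashv}$, and corresponds to rule 1.

Otherwise the first step places a mark that is visited later, and the run up to that visit is described by some $[p',r]$. The automaton then either falls back again (rule 4) or makes a pass over the yield of $[p',r]$ (rule 5). After this pass it is in a state $q$ at the beginning of the fresh remainder of $y$, with no marks in $y$. The rest of the run is described by $[q,\theta]$. $\square$

**Proof of Theorem 1(i):** Annotate each label with the image of its yield under $\varphi$. This gives $H$ *annotated nonterminals*. Correctness of the annotations and the pass conditions are now restrictions on individual rules. Adding a start symbol, we obtain a context-free grammar for the language.

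A weak-FBA simulates the leftmost derivations of this grammar, keeping the pending nonterminals in its marks. It has one state used for falling back, and a state $(X,Z)$ for each pair of annotated nonterminals. The component $X$ is the leftmost nonterminal, initially one derived from the start symbol. The component $Z$ is guessed freely.

A rule $X\to\sigma Y$ is a plain step to a state $(Y,\cdot)$. A rule $X\to\sigma YZ$ is a marking step from $(X,Z)$ to $(Y,\cdot)$. A rule $X\to\sigma$ is a fallback, after which the mark $(X',Z)$ is read and the automaton continues in $(Z,\cdot)$. The state $(X,Z)$ is accepting if $X\to\epsilon$ is a rule. In any sentential form containing nonterminals, exactly the last of them has $\theta={\dashv}$. So acceptance occurs only when none is pending. $\square$

### Layers of tests

The construction has three parameters: a word $z\in\{a,b\}^*$ and integers $k,e\ge1$. Put $O=o^k$, and $\langle i\rangle=c^io^{n-i}$ for $0\le i\le n$. For $0\le i<n$ define

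$$\lambda_i=\langle n-i\rangle\,O\,?\,OO\,\langle i\rangle,\qquad \rho_i=\langle n-i\rangle\,OO\,?\,O\,\langle i\rangle .$$

These words all have the same length, and all denote $I$.

List the pairs in $\mathbb Z_n^2$ as $(i_1,j_1),\dots,(i_{n^2},j_{n^2})$, and let $\Lambda=\lambda_{i_{n^2}}\cdots\lambda_{i_1}$. For a core $x$, let $\Pi_x$ be the product of $n^2$ words, the $h$-th of which is $\rho_{j_h}$ if $(i_h,j_h)\in\mu(x)$ and $\lambda_{j_h}$ otherwise. Finally, put

$$U=(z\Lambda)^e,\qquad V_x=(\Pi_xz^R)^e,\qquad w_{x,T}=\#\,U^T\#\,x\,\#\,V_x^T .$$

**Lemma 2:** (a) $w_{x,T}\in L_G$.

(b) Suppose $\#u_0Uu_1\#x'\#v_1V_xv_0\in L_G$, where $|u_0|=|v_0|$ and $\mu(u_1)=\mu(v_1)=I$. Then $\mu(x)\subseteq\mu(x')$.

**Proof:** We have $\pi(V_x)=\pi(U)^R$ and $\mu(U)=\mu(V_x)=I$. When $U$ faces $V_x$, the word $\lambda_{i_h}$ in each $\Lambda$ faces the $h$-th word of a copy of $\Pi_x$.

On the side toward the core, the question mark of this $\lambda_{i_h}$ has $n+2k$ letters of its own word. To the right of the core, the corresponding number is $n+2k$ for $\rho_j$ and $n+k$ for $\lambda_j$. So question marks face each other exactly for the pairs $(i,j)\in\mu(x)$.

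With core $x'$, the text between two such marks denotes $\mu(c)^i\mu(x')\mu(c)^{n-j}$. This relation contains $(0,0)$ exactly when $(i,j)\in\mu(x')$. Both parts follow. $\square$

**Proof of Theorem 1(ii):** Fix a grammar for $L_G$. In a parse tree of $\#u\#x\#v$, define the *balance* of a node as the number of letters of $u$ in its yield minus the number of letters of $v$.

Take two nodes, possibly in different trees, with the same nonterminal and the same number of $\#$'s to their left. Substituting one subtree for the other gives a word of $L_G$. Their yields therefore contain equally many $\#$'s, and the requirement $|u|=|v|$ forces their balances to agree. Hence balances are bounded by a constant.

Consider the lowest node whose yield contains the second and third $\#$. None of its children meets both $u$ and $v$. Its yield therefore contains a bounded number of letters of $u$ and $v$.

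Take $z$ empty, $k=e=1$, and one core $x$ for each element of $M_G$. For large $T$, this lowest node in a tree for $w_{x,T}$ has a yield $u'\#x\#v'$ that avoids the outermost $U$ and $V_x$. Assign to $x$ the nonterminal of the node and the two shifts $\mu(u')$ and $\mu(v')$.

If $x$ and $x'$ receive the same triple, exchange their subtrees. Lemma 2(b), applied to the outermost layers, gives $\mu(x)\subseteq\mu(x')$ and $\mu(x')\subseteq\mu(x)$. So there are $|M_G|$ distinct triples, and at most $n^2$ of them share a nonterminal. $\square$

### Many passes are necessary

Let $B$ be an $N$-state FBA for $L_G$, with rereading morphism $\varphi$, and put $S=800N^6$. Let $\mathcal X$ be a set of cores with pairwise distinct images under $\mu$.

In a run on $\#u\#x\#v$, consider a pass that starts from a mark in $u$ and crosses $\#x\#$, entering it in state $p$ and leaving it in state $q$. Call the pass *informative* if $(p,q)\notin\varphi(\#x'\#)$ for some $x'\in\mathcal X$.

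**Lemma 3:** If $|\mathcal X|>S$, there are parameters $z,k,e$ and a core $x\in\mathcal X$ such that, for every $T\ge1$, every accepting run of $B$ on $w_{x,T}$ has at least $\lfloor(T-1)/(S+1)\rfloor$ informative passes.

**Proof:** We work with the valid trees of $B$ for words of $L_G$. There are at most $N(N+1)2^{N^2}\le4^{N^2}$ annotated nonterminals. Subtrees with the same annotated nonterminal are interchangeable.

*Step 1: what an annotated nonterminal determines.* In a tree for $\#u\#x\#v$, a *left node* is one whose yield begins in $u$ and ends before the third $\#$. Its *pattern* is the image under $\pi$ of the part of its yield in $u$.

Two left nodes with the same annotated nonterminal have the same pattern, even in different trees. Indeed, substituting one for the other must preserve the number of $\#$'s. It leaves $v$ unchanged, and hence also $\pi(u)$.

A *spine node* is one with yield $u'\#x\#v'$, where $u=u''u'$ and $v=v'v''$. Both $\pi(u'')$ and $\pi(v'')^R$ are prefixes of $\pi(u)$. The *overhang* of the node is the factor of $\pi(u)$ between the ends of these two prefixes.

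The overhang is determined by $(u'',v'')$. It is also determined by $(u',v')$, since $\pi(u')$ and $\pi(v')^R$ are the complementary suffixes. Substitution combines the surroundings of one node with the yield of another. So two spine nodes with the same annotated nonterminal have the same overhang.

*Step 2: the parameters.* Let $s=10N^2$. Call a word of length $s$ *forbidden* if it is a prefix or suffix of a pattern or an overhang. By Step 1 there are at most $4\cdot4^{N^2}$ forbidden words. A uniformly random $z\in\{a,b\}^{4s+2}$ has a forbidden factor with probability at most

$$4\cdot4^{N^2}(3s+3)\,2^{-s}=12(10N^2+1)\,2^{-8N^2}<1 .$$

Fix a $z$ of this length with no forbidden factor.

Every element of a finite monoid has an idempotent power. Choose $k$ so that $\varphi(O)$ is idempotent. Then $\varphi(\lambda_j)=\varphi(\rho_j)$, so $\varphi(\Pi_x)$ does not depend on $x$. Choose $e$ so that $\varphi(U)$ and $\varphi(V_x)$ are both idempotent. Write $U=z\bar U$ and $V_x=\bar V_xz^R$. Neither $\varphi(V_x)$ nor $\varphi(\bar V_x)$ depends on $x$.

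*Step 3: a spine node in every layer.* We first show that no left node covers $2s+1$ consecutive letters of a copy of $z$ in $u$. Otherwise, take the lowest node covering these letters, which is also a left node. The letters are divided among its leading terminal and at most two children, neither of which covers them all. Some child covers at least $s$ of them. That child is a left node, and the letters it covers form a prefix or suffix of its pattern. This gives a forbidden factor of $z$.

Now fix a tree for $w_{x,T}$ and an index $1\le t\le T$. Number the letters of the leading $z$ in the $t$-th copy of $U$ from $1$ to $4s+2$. Take the lowest node covering both letter $s+1$ and the third $\#$, and let $\nu_t$ be its child covering the third $\#$.

The yield of $\nu_t$ starts after letter $s+1$. If it started after letter $3s+2$, the other child would be a left node covering letters $s+2,\dots,3s+2$, which we have excluded. So $\nu_t$ is a spine node. For this node write

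$$|u''|=(t-1)|U|+\alpha,\qquad |v''|=(t-1)|U|+\beta .$$

We have shown that $s+1\le\alpha\le3s+1$. The overhang has length $|\alpha-\beta|$, and one of its ends has at least $s$ letters of $z$ on each side. Since $z$ has no forbidden factor, $|\alpha-\beta|<s$. In particular $0<\beta<|z|$.

Let $z_{>i}$ denote $z$ without its first $i$ letters. The yield of $\nu_t$ is

$$\underbrace{z_{>\alpha}\,\bar U\,U^{T-t}}_{\text{left part}}\;\#x\#\;\underbrace{V_x^{T-t}\,\bar V_x\,(z_{>\beta})^R}_{\text{right part}} .$$

The *signature* of $\nu_t$ consists of $\alpha$, $\beta$ and its label $[p,\theta]$, without the annotation. The number of signatures is at most

$$N(N+1)(2s+1)(2s-1)\le S .$$

By Step 2 we also have:

$(*)$ For $t<T$, the images under $\varphi$ of the left and right parts depend only on the signature, and not on $x$, $T$ or $t$.

*Step 4: a movable stretch.* Suppose the lemma fails for these parameters. For each $x\in\mathcal X$, choose $T$ and an accepting run on $w_{x,T}$ with fewer than $\lfloor(T-1)/(S+1)\rfloor$ informative passes, and take its tree.

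Among the first $T-1$ copies of $U$ there are $S+1$ consecutive ones from whose marks no informative pass starts. Two of them, with indices $t<t'$, have nodes with the same signature. Let $C_x$ be the subtree at $\nu_t$ with the subtree at $\nu_{t'}$ removed, leaving a hole. Assign this signature to $x$.

Since $|\mathcal X|>S$, two distinct cores $x,x'$ receive the same signature.

*Step 5: insertion.* Let $\nu$ be the node at the top of $C_{x'}$ in the tree for $x'$. Insert $C_x$ at this position, placing the old subtree at $\nu$ in its hole. The labels match.

The offsets $\alpha$ and $\beta$ also match. The insertion therefore adds $t'-t\ge1$ copies of $U$ on the left. On the right it adds $t'-t$ complete copies of $V_x$, immediately after a complete copy of $V_{x'}$. The core remains $x'$.

We check the pass conditions of the new tree.

- A pass of either tree whose text is unchanged remains valid.
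- A pass of the tree for $x'$ whose text has changed covered the whole yield of $\nu$. That yield now has additional factors $U$ and $V_x$, and ends with $\bar V_x(z_{>\beta})^R$ in place of $\bar V_{x'}(z_{>\beta})^R$. It already contained a full $U$ and a full $V_{x'}$. By Step 2 its image under $\varphi$ is unchanged, so the pass remains valid.
- A pass of $C_x$ whose text has changed covers the hole. In the original run it started from a mark in one of the copies $t,\dots,t'$ of $U$, so it was not informative. Let it enter $\#x\#$ in state $p$ and leave in state $q$. By $(*)$, the texts before and after $\#x\#$ keep their images under $\varphi$. Also $(p,q)\in\varphi(\#x'\#)$. So this pass remains valid too.

By Lemma 1 the new word is accepted, and Lemma 2(b) gives $\mu(x)\subseteq\mu(x')$. Exchanging the roles of $x$ and $x'$ gives the reverse inclusion. This contradicts the choice of $\mathcal X$. $\square$

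**Proof of Theorem 2:** Apply Lemma 3 with one core for each element of $M_G$. Every accepting run on $w_{x,T}$ has at least $r=\lfloor(T-1)/(S+1)\rfloor$ informative passes.

A pass that enters $\#x\#$ in an idle state is not informative, and no pass can leave an idle state. So every step of an informative pass, up to and including the step on the second $\#$, counts toward the time. Different passes start from different marks, so these numbers of steps are distinct positive integers. The time is therefore at least $r(r+1)/2$. Since $|w_{x,T}|=2T|U|+|x|+3$, this is $\Omega(|w_{x,T}|^2)$ as $T$ grows. $\square$

### Cores that a deterministic rereader confuses

Let $G$ be the generators of $L_{\rm fork}$, and let $m=n-2d-2$. Theorem 3 is trivial unless $m\ge1$. Partition $\mathbb Z_n$ into *sources* $s_1,\dots,s_d$, *targets* $t_1,\dots,t_d$, two points $h$ and $\bot$, and a set $W$ of size $m$.

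Every function and every fork is denoted by a word over $G$. So for $P,Q\subseteq W$ we can fix words $\mathrm{out}_P$ and $\mathrm{in}_Q$ as follows:

- $\mathrm{out}_P$ relates $h$ to exactly the points of $P\cup\{\bot\}$, and fixes all other points;
- $\mathrm{in}_Q$ sends $Q$ to $h$ and $W\setminus Q$ to $\bot$, and fixes all other points.

Call $\mathrm{out}_P\,\mathrm{in}_Q$ a *block*. It is *live* if $P\cap Q\ne\emptyset$, and *dead* otherwise. A nonempty product of blocks is live if all its blocks are live, and dead otherwise. Every such product fixes the sources, the targets and $\bot$. The set of successors of $h$ is $\{h,\bot\}$ under a live product and $\{\bot\}$ under a dead one.

**Lemma 4:** If $B$ rereads deterministically and has $N<2^m-1$ states, there are a live product $y$ and a dead product $y'$ with $\varphi(y)=\varphi(y')$.

**Proof:** Add a sink state, so that each $\varphi(w)$ is a function on $N+1$ states. Choose a live product $y$ for which the image $Y$ of $\varphi(y)$ is as small as possible. If $g$ is a live block, then $ygy$ is live, so by minimality $\varphi(gy)$ permutes $Y$.

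If $\varphi(gy)$ also permutes $Y$ for some dead block $g$, let $j\ge1$ be the order of this permutation. Then $y'=y(gy)^j$ is as required. Suppose, then, that there is no such dead block.

Regard each $\varphi(w)$ as a zero-one matrix acting on row vectors in $\mathbb R^{N+1}$, and let $\mathbf 1_Y$ be the indicator vector of $Y$. Then $\varphi(gy)$ permutes $Y$ exactly when $\mathbf 1_Y\varphi(gy)=\mathbf 1_Y$. Put

$$\xi_P=\mathbf 1_Y\,\varphi(\mathrm{out}_P),\qquad E_Q=\{\xi:\ \xi\,\varphi(\mathrm{in}_Q\,y)=\mathbf 1_Y\}.$$

Each $E_Q$ is closed under affine combinations, and $\xi_P\in E_Q$ exactly when $P\cap Q\neq\emptyset$.

List the subsets of $W$ in order of nonincreasing size. Every set before $P$ meets $W\setminus P$. So $E_{W\setminus P}$ contains all earlier vectors but not $\xi_P$, and the $2^m$ vectors $\xi_P$ are affinely independent. They all have coordinate sum $|Y|$, so they lie in an affine space of dimension $N$. Hence $2^m\le N+1$, a contradiction. $\square$

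**Proof of Theorem 3:** Suppose that $N<2^m-1$, and take $y,y'$ from Lemma 4. Let $f_i$ be a word denoting the fork $I\cup\{(s_i,h)\}$. Let $g_j$ be a word denoting the map that sends $h$ to $t_j$ and fixes all other points. For $R\subseteq\{1,\dots,d\}^2$, define

$$x_R=\prod_{(i,j)}f_i\,y_{ij}\,g_j,\qquad y_{ij}=\begin{cases}y&\text{if }(i,j)\in R,\\ y'&\text{otherwise,}\end{cases}$$

where the product runs over all pairs in a fixed order.

The factor for $(i,j)$ fixes every target, $\bot$, and every source other than $s_i$. It relates $s_i$ to itself and to $\bot$, and also to $t_j$ exactly when $y_{ij}$ is live. So $(s_i,t_j)\in\mu(x_R)$ if and only if $(i,j)\in R$.

The cores $x_R$ therefore have distinct images under $\mu$, and their number is

$$2^{d^2}\ge2^{6n+10}>800N^6 .$$

They all have the same image under $\varphi$, so no pass over any of them is informative. For large $T$ this contradicts Lemma 3, since $w_{x_R,T}$ has an accepting run by Lemma 2(a). $\square$
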